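# Stability and asymptotic reduction of penalty trajectories in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalty trajectories of a convex program whose optimal set is compact and whose data are not all constant on any nontrivial segment. Champion proved their convergence for tubular data, assuming that the penalty function $\theta$ has limiting non-linear averages with a strict convexity property. We weaken tubularity to a stability condition and drop the assumptions on the averages. We show that the trajectory is then asymptotic to the minimizer of the penalty over the optimal set, provided that $\limsup_{s\to\infty}\theta'(-\lambda s)/\theta'(-s)<1$ for all $\lambda>1$. This condition is necessary, already for tubular data. We determine exactly the penalties for which stability is needed only for the objective and the constraints vanishing on the optimal set, and those for which Slater's condition suffices. For barriers of the first kind, stability is necessary and sufficient for the conclusion to persist when those constraints are reweighted and inactive affine constraints are added.

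**Keywords.** Convex Programming, Penalty Methods, Asymptotic Analysis, Tubular Functions, Regular Variation.

**MSC 2020.** 90C25, 90C31, 49M37, 26A12.

## 1. Introduction

We consider the convex program

$$(\mathrm{CP}_0)\qquad \operatorname{Inf}\{\Phi_0(x):x\in C\},\qquad C=\{x\in\mathbb R^N:\Phi_i(x)\le0,\ i=1,\dots,M\},$$

with optimal set $S$ and optimal value $v$, and its penalized versions

$$(\mathrm{CP}_r)\qquad \operatorname{Inf}\Big\{F_r(x):=\Phi_0(x)+\alpha(r)\sum_{i=1}^M\theta\Big(\frac{\Phi_i(x)}r\Big):x\in\mathbb R^N\Big\}.$$

A *trajectory* is a choice of an optimal solution $x_r$ of $(\mathrm{CP}_r)$ for each small $r>0$. Under the assumptions of §2 it approaches $S$ as $r\to0$. The question is which part of $S$ it selects.

For linear programs this was analysed by Auslender, Cominetti and Haddou [2]. McCormick and Witzgall [12] treated the logarithmic barrier with weakly analytic data, and Cominetti [7] treated general penalties with quasianalytic data. The closest result to ours is Champion's [6, Theorem 5.1]. It states that the trajectory converges to a point called the $\theta$-center if all the $\Phi_i$ are tubular and the non-linear averages of $\theta$ satisfy two hypotheses, $(H_3)$ and $(H_4)$. Divergent trajectories for less regular data are constructed in [6, 8, 5]. Two related results concern loss minimization. Abernethy, Schapire and Syed [1] prove convergence of exponential loss minimizers on "lexicographically stable" sets, and Ji et al. [11] construct an oscillating loss whose regularization path has no limiting direction.

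In this work we compare $x_r$ with a moving point instead of a fixed center. Let $I_0$ be the set of indices $i\ge1$ such that $\Phi_i\equiv0$ on $S$, and let $c_r$ be any solution of the *reduced problem*

$$(\mathrm R_r)\qquad \operatorname{Inf}\Big\{P_r(x):=\sum_{i\notin I_0}\theta\Big(\frac{\Phi_i(x)}r\Big):x\in S\Big\}.$$

Here and below, sums over $i\notin I_0$ run in $\{1,\dots,M\}$. Put $f(s)=\theta'_+(-s)$ for $s>0$, where $\theta'_+$ is the right derivative. We use three conditions:

$$(U)\qquad \limsup_{s\to\infty}\frac{f(\lambda s)}{f(s)}<1\quad\text{for every }\lambda>1;$$

$$(D)\qquad \liminf_{s\to\infty}\frac{f(2s)}{f(s)}>0;$$

$$(V)\qquad \liminf_{s\to\infty}\frac{\lambda f(\lambda s)}{f(s)}>1\quad\text{for some }\lambda>1.$$

Our main result (Theorem 5.1) is that, under the assumptions of §2 and $(U)$, one has $x_r-c_r\to0$ whenever the data are *stable*. Stability is strictly weaker than tubularity, and $(U)$ is strictly weaker than $(H_3)$ together with $(H_4)$. If $(D)$ also holds, stability is required only of $\Phi_0$ and of the constraints in $I_0$. If $(V)$ and Slater's condition hold, it is not required at all. Under $(H_3)$ and $(H_4)$ the limit is the $\theta$-center (Theorem 5.2), so Champion's theorem is a special case.

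These results are sharp in two senses. Each condition on $\theta$ is necessary for the corresponding class of programs (Theorem 5.5). For barriers satisfying $(U)$ and $(D)$, the stability assumption is necessary once weights and additional inactive constraints are allowed (Theorem 5.4). We also answer negatively the question, left open in [6], whether $(H_3)$ always holds.

The setting is fixed in §2. Penalty functions are studied in §3 and stability in §4. The main results are proved in §5.

## 2. Penalty methods in convex programming

We make the following assumptions throughout, with the numbering of [6].

$(H_0)$ The function $\Phi_0:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. The functions $\Phi_1,\dots,\Phi_M$ are finite and convex. The set $S$ is nonempty and compact, and $v$ is finite.

$(H_1)$ The function $\theta$ is convex and strictly increasing on its domain $]-\infty,\eta[$, where $\eta\in[0,+\infty]$, and tends to $+\infty$ at $\eta$. Its recession function satisfies $\theta_\infty(-1)=0<\theta_\infty(1)$. The function $\alpha$ is positive and, as $r\to0$:

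- $\alpha(r)\to0$;
- either $\alpha(r)/r\to\infty$, or $\theta_\infty(1)=+\infty$ and $\liminf\alpha(r)/r>0$;
- $\alpha(r)\theta(t/r)\to0$ for every $t<0$.

$(H_2)$ The map $(\Phi_0,\dots,\Phi_M)$ is constant on no nontrivial segment.

A point is *strictly feasible* if $\Phi_1,\dots,\Phi_M$ are negative there. *Slater's condition* asks for a strictly feasible point $\bar x\in\operatorname{dom}\Phi_0$. It is always assumed when $\eta=0$.

**Remark.** The last item of $(H_1)$ is automatic if $\alpha(r)=O(r)$ or if $\theta$ is bounded below. It is not listed in [6], but it follows from the convergence of optimal values asserted in [6, Theorem 2.1], applied to a constant constraint. It cannot simply be omitted. For $\theta(t)=-\log(-t)-\sqrt{-t}$ and $\alpha(r)=r^{1/4}$, the trajectory of $\operatorname{Inf}\{x:-x\le0,\ x-1\le0\}$ tends to $1/2$.

We write $s_i=-\Phi_i$ for the slacks. The set $S^\circ=\{x\in S:s_i(x)>0\text{ for all }i\notin I_0\}$ is nonempty and dense in $S$ by convexity. Hence $(\mathrm R_r)$ has a solution.

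The function $f$ is positive and nonincreasing, and

$$\theta(-a/r)-\theta(-b/r)=\frac1r\int_a^bf(u/r)\,du\qquad(a,b>0).\tag{1}$$

Taking $a=s/2$ and $b=s$, we obtain from $(H_1)$

$$\frac{\alpha(r)}{r}f(s/r)\to0\qquad\text{for every }s>0.\tag{2}$$

The next lemma is classical [2, 7]. We include its short proof.

**Lemma 2.1.** *For small $r$, problem $(\mathrm{CP}_r)$ has solutions. Every trajectory satisfies $\operatorname{dist}(x_r,S)\to0$ and $\Phi_0(x_r)\to v$.*

*Proof.* Let $F$ equal $\Phi_0$ on $C$ and $+\infty$ elsewhere. By $(H_1)$, $\alpha(r)\theta(t/r)$ tends to $0$ for $t<0$ and to $+\infty$ for $t>0$. So if $z_r\to z$, the penalty term at $z_r$ has nonnegative lower limit, and $\liminf F_r(z_r)\ge F(z)$.

There are points $\hat x$ arbitrarily close to $S$, with $F(\hat x)$ arbitrarily close to $v$, such that $F_r(\hat x)\to F(\hat x)$. Take $\hat x\in S$ if $\eta>0$, and a point between $S$ and $\bar x$ if $\eta=0$.

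Fix an open ball containing $S$. The infimum of $F$ on its boundary exceeds $v$. So for suitable $\hat x$ in the ball and small $r$, the infimum of $F_r$ on the boundary exceeds $F_r(\hat x)$. By convexity and lower semicontinuity, $F_r$ has minimizers and they lie in the ball. Finally $\limsup F_r(x_r)\le v$, and both assertions follow from the first paragraph. **Q.E.D.**

Much of our analysis applies to more general sequences.

**Definition 2.2.** A *weighted minimizing sequence* is a sequence $(r_k,x_k)$ with $r_k\to0^+$, $\operatorname{dist}(x_k,S)\to0$ and $\Phi_0(x_k)\to v$, such that $x_k$ minimizes
$$\Phi_0+\sum_{i=1}^Mw_{i,k}\,\theta(\Phi_i/r_k)$$
for some positive weights $w_{i,k}$ which, for each $k$, have a common value for all $i\notin I_0$.

By Lemma 2.1, a trajectory gives such a sequence along any $r_k\to0$.

## 3. Profiles, non-linear averages and θ-centers

We normalize the penalty by setting

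$$h_r(s)=\frac{r\,[\theta(-s/r)-\theta(-1/r)]}{f(1/r)}\qquad(s\in\mathbb R).$$

This function is nonincreasing. By (1), $h_r(s)=-\int_1^s f(u/r)/f(1/r)\,du$ for $s>0$.

**Lemma 3.1.** *Assume $(U)$ and $(D)$. Every sequence $r_k\to0$ has a subsequence along which $f(u/r_k)/f(1/r_k)$ converges, for all $u>0$, to a finite, positive, strictly decreasing function $\varphi(u)$. We call*
$$h(s)=-\int_1^s\varphi(u)\,du\qquad(s\ge0)$$
*a **profile** of $\theta$. The function $H=\sum_{i\notin I_0}h\circ s_i$ has a unique minimizer $x^h$ on $S$.*

*Along this subsequence, suppose that $z_k\to z\in S$ and that each $y\in S^\circ$ is the limit of points $y_k$ with $P_{r_k}(z_k)\le P_{r_k}(y_k)$ for large $k$. Then $z=x^h$. In particular, $c_{r_k}\to x^h$.*

*Proof.* By $(D)$ and monotonicity, for each $u$ the ratio is bounded and bounded away from zero as $r\to0$. Helly's selection theorem gives $\varphi$, and $(U)$ makes it strictly decreasing. Thus $h$ is lower semicontinuous, strictly convex and strictly decreasing, with $h(0)=+\infty$ allowed. Moreover $h_{r_k}\to h$ locally uniformly on $]0,\infty[$.

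The function $H$ is convex and lower semicontinuous on $S$, and finite on $S^\circ$. On any nontrivial segment of $S$, some $s_i$ with $i\notin I_0$ is nonconstant, by $(H_2)$. The midpoint convexity inequality for $h\circ s_i$ is then strict. Hence the minimizer exists and is unique.

By assumption, $\sum_{i\notin I_0}h_{r_k}(s_i(z_k))\le\sum_{i\notin I_0}h_{r_k}(s_i(y_k))$. The right side tends to $H(y)$. For $\delta>0$ and large $k$, the left side is at least $\sum_{i\notin I_0}h_{r_k}(s_i(z)+\delta)$. Letting $k\to\infty$ and then $\delta\to0$ gives $H(z)\le H(y)$ for all $y\in S^\circ$. Approaching $x^h$ along a segment from $S^\circ$ gives $H(z)\le H(x^h)$. For the last assertion, take $y_k=y$. **Q.E.D.**

We now relate $(U)$ to the hypotheses of [6].

$(H_3)$ For all $m\ge1$ and $y\in\,]-\infty,0[^m$, the following limit exists:
$$A^m_\theta(y)=\lim_{r\to0^+}r\,\theta^{-1}\Big(\frac1m\sum_{i=1}^m\theta(y_i/r)\Big).$$
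The average $A_\theta^m$ is extended to $\mathbb R^m_-$ by continuity.

$(H_4)$ If $y,y'\in\mathbb R_-^m$ and $\max_i y_i\ne\max_i y'_i$, then $A_\theta^m(\frac{y+y'}2)<\max\{A_\theta^m(y),A_\theta^m(y')\}$.

We say that $\theta$ has *index* $\gamma\in[0,\infty]$ if $f(\lambda s)/f(s)\to\lambda^{-\gamma}$ as $s\to\infty$, for every $\lambda>1$. This is regular or rapid variation of $f$ [4]. When the index exists, $(U)$ means $\gamma>0$, $(D)$ means $\gamma<\infty$, and $(V)$ means $\gamma<1$. The logarithmic barrier, the inverse barrier and the exponential penalty have indices $1$, $2$ and $\infty$.

The following is a standard fact about regular variation.

**Lemma 3.2.** *If $f(\lambda s)/f(s)$ has a limit for all $\lambda$ in a dense subset of some interval $]1,\lambda_0[$, then $\theta$ has an index.*

*Proof.* Write the limit as $\lambda^{-\gamma(\lambda)}$ with $\gamma(\lambda)\in[0,\infty]$. Cesàro summation along $s=\lambda^n$ and monotonicity give $\log f(s)/\log s\to-\gamma(\lambda)$. So $\gamma(\lambda)$ does not depend on $\lambda$. The limit extends to $]1,\lambda_0[$ by monotonicity, and to all $\lambda>1$ by taking products. **Q.E.D.**

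Páles and Pasteczka [13, Proposition 3.3] obtain power means as limits of rescaled quasi-arithmetic means when the rescaled generators have a continuous, strictly monotone limit. Convexity lets us start from $(H_3)$ alone.

**Proposition 3.3.** *Hypothesis $(H_3)$ holds if and only if $\theta$ has an index $\gamma$. In that case $-A_\theta^m(y)$ is the power mean of order $1-\gamma$ of $-y_1,\dots,-y_m$, and $(H_4)$ holds if and only if $\gamma>0$. In particular, $(H_3)$ and $(H_4)$ imply $(U)$.*

*Proof.* Suppose that the index $\gamma$ is finite. Then $h_r$ converges locally uniformly on $]0,\infty[$ to $h^\gamma(s)=-\int_1^su^{-\gamma}du$. The expression in $(H_3)$ equals $-h_r^{-1}(\frac1m\sum h_r(-y_i))$, so it tends to $-(h^\gamma)^{-1}(\frac1m\sum h^\gamma(-y_i))$. This is the stated power mean.

Suppose that $\gamma=\infty$, and let $0<a<b<c$. By (1),
$$\frac{\theta(-b/r)-\theta(-c/r)}{\theta(-a/r)-\theta(-b/r)}\le\frac{2(c-b)\,f(b/r)}{(b-a)\,f((a+b)/2r)}\longrightarrow0.$$
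Hence, for every $m\ge1$ and small $r$,
$$\theta(-a/r)+(m-1)\theta(-c/r)>m\,\theta(-b/r).\tag{3}$$
Taking $a=-\max_i y_i$, $b$ close to $a$ and $c$ large shows that $A_\theta^m(y)=\max_i y_i$.

For $\gamma=0$ the average is linear, and $(H_4)$ fails for $(-1,-3)$ and $(-2,-2)$. For $\gamma=\infty$, $(H_4)$ is immediate. For $0<\gamma<\infty$ it follows from the strict convexity of $h^\gamma$, since one of $y,y'$ has only negative coordinates.

Conversely, assume $(H_3)$. Put $g(s)=-\theta(-s)$ and
$$G_s(u)=\frac{g(us)-g(s)}{g(2s)-g(s)},\qquad u\in[1,2].$$
This is a concave increasing bijection onto $[0,1]$. Applying $(H_3)$ to vectors with entries $-1$ and $-2$ shows that $G_s^{-1}(q)$ converges as $s\to\infty$, for each rational $q\in\,]0,1[$. If $\liminf G_s(u)<q<\limsup G_s(u)$, then $u=\lim G_s^{-1}(q)$. So $G_s(u)$ converges for all but countably many $u$.

Concave functions converging on a dense subset of an open interval converge on the whole interval, and their supergradients converge wherever the limit is differentiable [14, Theorems 10.8 and 24.5]. Thus $G_s\to G$ on $]1,2[$, with $G$ concave and nondecreasing, and
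$$\frac{s f(us)}{g(2s)-g(s)}\to G'(u)$$
at every point of differentiability.

If $G$ is constant, the bound $g(2s)-g(s)\le sf(s)$ gives $f(us)/f(s)\to0$ on $]1,2[$. Otherwise $G'>0$ on some interval $]1,u_1[$, wherever it exists. Fixing a point of differentiability $u_0$ in this interval, we see that $f(\lambda u_0s)/f(u_0s)$ converges for all but countably many $\lambda\in\,]1,u_1/u_0[$. In both cases Lemma 3.2 applies. **Q.E.D.**

**Example 3.4.** Let $\alpha(r)=r$ and
$$\theta(t)=-2\log(-t)+\cos\log(-t),\qquad\text{so that}\qquad f(s)=\frac{2+\sin\log s}{s}.$$
Since $f'<0$, this is a strictly convex analytic barrier, and it satisfies $(H_1)$. The ratio $f(\lambda s)/f(s)$ is continuous, periodic in $\log s$, and lies in $]0,1[$ for $\lambda>1$. So $(U)$ and $(D)$ hold. The ratio is not constant for $\lambda=e^\pi$, so $(H_3)$ fails. This answers the question raised in [6, §3].

Following [6], a point $x^*\in S$ is a *$\theta$-center* if, for each nonempty $J\subset\{1,\dots,M\}$, it minimizes $A_\theta^{|J|}((\Phi_j(x))_{j\in J})$ among the points $x\in S$ with $\Phi_i(x)=\Phi_i(x^*)$ for all $i\notin J$. Under $(H_0)$–$(H_4)$ there is at most one [6, Proposition 3.3].

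**Proposition 3.5.** *If $\theta$ has index $\gamma>0$, the $\theta$-center exists. If $\gamma<\infty$, then $h=h^\gamma$ is the only profile and the $\theta$-center is $x^h$.*

*Proof.* Let $\gamma<\infty$, and let $x\in S$ have the same slacks as $x^h$ outside $J$. Cancel the common finite terms in $H(x^h)\le H(x)$, and add $h(0)$ for each index in $J\cap I_0$. This gives $\sum_Jh(s_j(x^h))\le\sum_Jh(s_j(x))$. The average is an increasing function of this sum, so $x^h$ is a $\theta$-center.

For $\gamma=\infty$, let $x^*$ minimize lexicographically the decreasing rearrangement of $(\Phi_1,\dots,\Phi_M)$ on the compact set $S$. Lowering $\max_J\Phi_j$ while keeping the other entries fixed would lower this rearrangement. So $x^*$ is a $\theta$-center. **Q.E.D.**

## 4. Stability and tubularity

**Definition 4.1** ([6]). A closed proper function $\Phi$ is *tubular* if, whenever it is finite and constant on a nontrivial segment $[x,x+d]$, there are $\varepsilon>0$ and a neighbourhood $W$ of $x$ such that $t\mapsto\Phi(z+td)$ is nonincreasing on $[0,\varepsilon]$ for each $z\in W$ with $\Phi(z)\le\Phi(x)+\varepsilon$.

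Tubularity constrains each function separately and prescribes the direction of motion. Our condition is joint and leaves the direction free.

**Definition 4.2.** Let $0\in K\subset\{0,\dots,M\}$. The set $K$ is *stable* if the following holds for all $x,y\in S$ and every sequence $x_k\to x$ with $\Phi_0(x_k)\to v$: there is a sequence $y_k\to y$ such that
$$\Phi_i(y_k)\le\Phi_i(x_k)\quad\text{for every }i\in K\text{ for which }\Phi_i\text{ is constant on }[x,y].$$
When $\eta=0$, only sequences with $x_k\in C$ are tested.

This is a form of lower semicontinuity of the solution set of a system of inequalities with respect to its right-hand side, a property studied by Bank et al. [3]. A link between tubularity and the continuity of a set-valued map also appears in Huotari and Li [9]. Subsets of a stable set that contain $0$ are stable.

**Proposition 4.3.**

*i. If $\Phi_i$ is tubular for every $i\in K$, then $K$ is stable.*

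*ii. If some optimal solution is strictly feasible, then $I_0=\emptyset$ and $\{0\}$ is stable.*

*Proof.* i. Let $x\ne y$ and $x_k$ be as in the definition, and put $d=y-x$. Let $K'$ be the set of $i\in K$ for which $\Phi_i$ is constant on $[x,y]$, and define
$$L_k=\{z:\Phi_i(z)\le\Phi_i(x_k)\text{ for all }i\in K'\},\qquad T=\{t\in[0,1]:\operatorname{dist}(x+td,L_k)\to0\}.$$
The set $T$ is closed and contains $0$. Suppose that $t=\max T<1$, and choose $z_k\in L_k$ tending to $z=x+td$. For $i\in K'$, the function $\Phi_i$ is constant on $[z,y]$, and $\limsup\Phi_i(z_k)\le\Phi_i(z)$. Tubularity gives $\varepsilon\in\,]0,1-t]$ with $z_k+\varepsilon d\in L_k$ for large $k$. Then $t+\varepsilon\in T$, a contradiction. Hence $1\in T$.

ii. Such a solution is a local, hence global, minimizer of $\Phi_0$. So we may take $y_k=y$. **Q.E.D.**

**Example.** Let $\Psi\ge0$ be any finite convex function on $\mathbb R^n$ with a nonempty compact zero set $Z$, and fix $e\in\mathbb R^n$. Set
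$$\Phi_0(x,u)=u^2+\Psi(x-ue),\qquad\Phi_1(x,u)=-u.$$
Let the other constraints be any convex functions that are negative at a common point of $Z\times\{0\}$. Then $I_0=\{1\}$, and $\{0,1\}$ is stable: given $(x_k,u_k)$ and $(y,0)\in S$, use the points $(y+u_ke,u_k)$. If the other constraints are strictly convex, then $\{0,\dots,M\}$ is stable. However, $\Phi_0$ is not tubular unless $\Psi$ is.

## 5. Asymptotic behaviour of the trajectory

### 5.1. The reduction and convergence results

**Theorem 5.1.** *Assume $(H_0)$–$(H_2)$, Slater's condition if $\eta=0$, and $(U)$. Let $(x_r)$ be any trajectory and let $c_r$ be any solution of $(\mathrm R_r)$. Then*
$$\lim_{r\to0}\|x_r-c_r\|=0$$
*in each of the following cases:*

*(a) $\{0,\dots,M\}$ is stable, for instance because all the $\Phi_i$ are tubular;*

*(b) $(D)$ holds and $\{0\}\cup I_0$ is stable;*

*(c) $(V)$ and Slater's condition hold.*

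*In cases (a) and (b), one also has $x_k-c_{r_k}\to0$ for every weighted minimizing sequence.*

Thus the asymptotic position of the trajectory depends on $\Phi_0$ and on the constraints in $I_0$ only through $S$, and does not depend on $\alpha$. Condition $(V)$ implies $(D)$. So in cases (b) and (c), Lemma 3.1 shows that the cluster points of the trajectory are exactly the points $x^h$, where $h$ ranges over the profiles of $\theta$.

**Example.** For the barrier of Example 3.4, replacing $r$ by $e^{-2\pi}r$ changes $P_r$ by a constant. Hence $c_r$ is periodic in $\log r$. Whenever $\{0\}\cup I_0$ is stable, the trajectory is asymptotic to this periodic motion.

When the averages exist, we obtain convergence.

**Theorem 5.2.** *Assume $(H_0)$–$(H_2)$ and Slater's condition if $\eta=0$. Assume $(H_3)$ and $(H_4)$, that is, $\theta$ has an index $\gamma\in\,]0,\infty]$. Then every trajectory converges to the $\theta$-center in each of the following cases:*

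*(a) $\{0,\dots,M\}$ is stable;*

*(b) $\gamma<\infty$ and $\{0\}\cup I_0$ is stable;*

*(c) $\gamma<1$ and Slater's condition holds.*

Case (a) contains [6, Theorem 5.1]. Case (b) shows that, for the logarithmic and inverse barriers, the constraints outside $I_0$ need no regularity at all.

The next lemma adapts the comparison of $x_r$ with a translate of itself used in [6, Theorem 5.2]. We shall apply it at both ends of a segment and add the two inequalities. This is what makes the averages unnecessary.

**Lemma 5.3.** *Suppose that $\{0,\dots,M\}$ is stable. Let $z_k\to z$, where either $(r_k,z_k)$ is a weighted minimizing sequence, or $z_k=c_{r_k}$ with $r_k\to0$. Let $y\in S\setminus\{z\}$, and let $J$ be the set of $i$ for which $\Phi_i$ is nonconstant on $[z,y]$. Then $J\ne\emptyset$, and there are points $m_k\to m=(z+y)/2$ such that, for large $k$,*
$$\sum_{i\in J}\theta\Big(\frac{\Phi_i(z_k)}{r_k}\Big)\le\sum_{i\in J}\theta\Big(\frac{\Phi_i(m_k)}{r_k}\Big)<+\infty.\tag{4}$$

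*Proof.* By $(H_2)$, $J$ is nonempty. It is disjoint from $\{0\}\cup I_0$. For $i\in J$, convexity gives
$$\Phi_i(m)<\max\{\Phi_i(z),\Phi_i(y)\}\le0.\tag{5}$$
Take $y_k\to y$ from Definition 4.2 and set $m_k=(z_k+y_k)/2$. Then $\Phi_i(m_k)\le\Phi_i(z_k)$ for every $i\in\{0,\dots,M\}\setminus J$. By (5), $\Phi_i(m_k)<0$ for $i\in J$ and large $k$.

For a weighted minimizing sequence, compare the objective values at $z_k$ and $m_k$. The terms outside $J$ are finite and do not increase, and the weights on $J$ are equal. This gives (4). If $z_k=c_{r_k}$, the inequalities above show that $m_k\in S$, and the same comparison applies to $(\mathrm R_{r_k})$. **Q.E.D.**

*Proof of Theorem 5.1.* By compactness it suffices to consider $r_k\to0$ with $x_k\to x$ and $c_k:=c_{r_k}\to c$, and to prove $x=c$. We may pass to subsequences. In cases (a) and (b), $(r_k,x_k)$ is any weighted minimizing sequence. In case (c), $x_k=x_{r_k}$.

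**Case (a).** Suppose $x\ne c$. Apply Lemma 5.3 to $x_k$ with $y=c$, and to $c_k$ with $y=x$. This gives two sequences $m_k,m'_k$ tending to $m=(x+c)/2$, with the same set $J$. Adding the two inequalities (4) gives $\sum_{i\in J}\Delta_{i,k}\le0$, where
$$\Delta_{i,k}=\theta\Big(\frac{\Phi_i(x_k)}{r_k}\Big)+\theta\Big(\frac{\Phi_i(c_k)}{r_k}\Big)-\theta\Big(\frac{\Phi_i(m_k)}{r_k}\Big)-\theta\Big(\frac{\Phi_i(m'_k)}{r_k}\Big).$$
We show that each $\Delta_{i,k}$ is positive for large $k$, which is a contradiction.

Fix $i\in J$. Put $\sigma=s_i(m)$ and $d=\sigma-\min\{s_i(x),s_i(c)\}$. Then $0<d\le\sigma$ by (5). By concavity of $s_i$, the larger of $s_i(x),s_i(c)$ is at most $\sigma+d$.

Let $0<\delta<d/3$. For large $k$, one of $s_i(x_k),s_i(c_k)$ is at most $\sigma-d+\delta$, and the other is at most $\sigma+d+\delta$. Both $s_i(m_k)$ and $s_i(m_k')$ are at least $\sigma-\delta$. Therefore (1) gives
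$$r_k\Delta_{i,k}\ge\int_{\sigma-d+\delta}^{\sigma-\delta}f(u/r_k)\,du-\int_{\sigma-\delta}^{\sigma+d+\delta}f(u/r_k)\,du.$$
By $(U)$ there is $\kappa>0$, independent of $\delta$, such that for large $k$
$$f\Big(\frac{\sigma-2d/3}{r_k}\Big)\ge(1+\kappa)f\Big(\frac{\sigma-d/3}{r_k}\Big)\ge(1+\kappa)f_k,\qquad f_k:=f\Big(\frac{\sigma-\delta}{r_k}\Big).$$
The first integral is thus at least $[d-2\delta+\kappa(d/3-\delta)]f_k$. The second is at most $(d+2\delta)f_k$. Hence
$$r_k\Delta_{i,k}\ge[\kappa(d/3-\delta)-4\delta]f_k,$$
which is positive if $\delta$ is small.

**Case (b).** Pass to a subsequence with profile $h$. Lemma 3.1 gives $c=x^h$. Let $y\in S^\circ$. The functions $\Phi_j$, $j\in\{0\}\cup I_0$, are constant on $S$. So stability gives $y_k\to y$ with $\Phi_j(y_k)\le\Phi_j(x_k)$ for all these $j$. The optimality of $x_k$ yields $P_{r_k}(x_k)\le P_{r_k}(y_k)$, and Lemma 3.1 gives $x=x^h$.

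**Case (c).** We use the classical comparison argument for barriers that are finite on the boundary (see [10]), with estimates that are uniform in $r$. Again pass to a subsequence with profile $h$, so that $c=x^h$.

By $(V)$ there are $\lambda>1$, $\beta\in\,]0,1[$ and $s_0>0$ such that $f(\lambda s)\ge\lambda^{-\beta}f(s)$ for $s\ge s_0$. Iterating gives the Potter-type bound
$$\frac{f(u/r)}{f(1/r)}\le\lambda^\beta u^{-\beta}\qquad(s_0r\le u\le1).$$
This has two consequences. First, $h(0)$ is finite, and by dominated convergence
$$h_{r_k}(\sigma_k)\to h(\sigma)\qquad\text{whenever }s_0r_k\le\sigma_k\to\sigma.\tag{6}$$
Second, taking $u=s_0r$ shows that $f(1/r)/r\to\infty$. So, by $(H_1)$, $\varepsilon_r:=\alpha(r)f(1/r)/r$ satisfies $\alpha(r)=o(\varepsilon_r)$ and $r=o(\varepsilon_r)$. Define
$$E_r(z):=\frac{F_r(z)-v-M\alpha(r)\theta(-1/r)}{\varepsilon_r}=\frac{\Phi_0(z)-v}{\varepsilon_r}+\sum_{i=1}^Mh_r(s_i(z)).$$

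*Upper bound.* Choose $T$ with $Ts_i(\bar x)\ge s_0$ for all $i$, and let $y_k=c+Tr_k(\bar x-c)$. For large $k$, $s_i(y_k)\ge s_0r_k$ and $\Phi_0(y_k)\le v+O(r_k)$. By (6),
$$\limsup E_{r_k}(x_k)\le\limsup E_{r_k}(y_k)\le\sum_{i=1}^Mh(s_i(c)).$$

*Lower bound.* By Slater's condition, Lagrange multipliers exist. So there is $\Lambda\ge0$ with $\Phi_0\ge v-\Lambda\sum_{i=1}^M\Phi_i^+$ on $\mathbb R^N$. By $(H_1)$, there is a finite $\kappa<\theta_\infty(1)$ with $\Lambda r/\alpha(r)\le\kappa$ for small $r$. The function $\theta(u)-\kappa u$ is bounded below on $[0,\infty[$. Hence there is $B\ge0$ such that, for small $r$ and all real $t$,
$$\alpha(r)\theta(t/r)-\Lambda t^+\ge\alpha(r)\,\theta(\min\{t/r,-s_0\})-B\alpha(r).$$
For $t\le0$ this is just the monotonicity of $\theta$. Summing over $t=\Phi_i(x_k)$, we get
$$E_{r_k}(x_k)\ge\sum_{i=1}^Mh_{r_k}\big(\max\{s_i(x_k),s_0r_k\}\big)-\frac{MB\alpha(r_k)}{\varepsilon_{r_k}}.$$
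By (6) the right side tends to $\sum_{i=1}^Mh(s_i(x))$.

The terms with $i\in I_0$ equal the finite number $h(0)$ in both bounds. Thus $H(x)\le H(c)$, and $x=c$. **Q.E.D.**

*Proof of Theorem 5.2.* If $\gamma<\infty$, then $c_r$ tends to the $\theta$-center by Lemma 3.1 and Proposition 3.5, and Theorem 5.1 applies.

Let $\gamma=\infty$, so that we are in case (a). Let $x^*$ be the $\theta$-center, and suppose that $x_{r_k}\to x\ne x^*$. Apply Lemma 5.3 with $y=x^*$. By the definition of the center, $\max_J\Phi_i(x^*)\le\max_J\Phi_i(x)$. So (5) gives $\max_J\Phi_i(m)<\max_J\Phi_i(x)\le0$. Choose $0<a<b<c$ with
$$\max_J\Phi_i(m)<-b<-a<\max_J\Phi_i(x),\qquad -c<\min_J\Phi_i(x).$$
For large $k$, (4) implies $\theta(-a/r_k)+(|J|-1)\theta(-c/r_k)\le|J|\,\theta(-b/r_k)$. This contradicts (3). **Q.E.D.**

### 5.2. Weighted barrier methods: stability is necessary

An individual trajectory may reach the center by symmetry, even for unstable data. We show that stability is exactly the condition under which the selection is robust.

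An *extension* of $(\mathrm{CP}_0)$ is a program obtained by appending finitely many affine constraints that are negative on $S$, possibly none. An extension has the same $S$, $v$ and $I_0$, and it inherits $(H_0)$, $(H_2)$ and Slater's condition.

**Theorem 5.4.** *Assume $(H_0)$–$(H_2)$, $\eta=0$, Slater's condition, $(U)$ and $(D)$. The following are equivalent:*

*i. $\{0\}\cup I_0$ is stable;*

*ii. in every extension of $(\mathrm{CP}_0)$, every weighted minimizing sequence satisfies $x_k-c_{r_k}\to0$.*

*Proof.* Put $K=\{0\}\cup I_0$. Stability of $K$ passes to extensions, so i implies ii by Theorem 5.1(b).

Suppose that $K$ is not stable. Passing to a subsequence, we find $x,y\in S$, a number $\delta>0$, and points $x_k\in C$ with $x_k\to x$ and $\Phi_0(x_k)\to v$, such that
$$\{z:\Phi_j(z)\le\Phi_j(x_k),\ j\in K\}$$
misses the closed ball of center $y$ and radius $2\delta$. By compactness of the ball, the same holds for
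$$L_k=\{z:\Phi_j(z)\le\Phi_j(x_k)+\delta_k,\ j\in K\}$$
with suitable $\delta_k\in\,]0,1/k[$. Projecting $y$ on $L_k$ gives unit vectors $e_k$ with $\langle e_k,z-y\rangle\ge2\delta$ for $z\in L_k$. We may assume $e_k\to e$.

*The extension.* Choose $r_k\to0$ along which $\theta$ has a profile $h$, and fix $R>\max_S\langle e,\cdot\rangle$. Append $n$ copies of the constraint $\langle e,z\rangle-R\le0$. By Lemma 3.1, the reduced solutions $c_{r_k}$ of this extension tend to the minimizer $c^n$ of $H+n\,h(R-\langle e,\cdot\rangle)$ on $S$.

The function $H$ is bounded below on $S$ and finite on the dense subset $S^\circ$, and $h$ is strictly decreasing. Hence $\langle e,c^n\rangle\to\min_S\langle e,\cdot\rangle$ as $n\to\infty$. Fix $n$ with $\langle e,c^n-y\rangle<\delta$. From now on, $C$, $P_r$ and $\bar x$ refer to this extension. Note that $x_k\in C$ for large $k$.

*The sequence.* Put $b_0=\Phi_0(x_k)+\delta_k$ and $b_j=\min\{\Phi_j(x_k)+\delta_k,0\}$ for $j\in I_0$. Consider the closed convex function
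$$G_k=P_{r_k}-\sum_{j\in K}\log(b_j-\Phi_j).$$
It is finite at the points of $]x_k,\bar x]$ close to $x_k$. Its domain lies in $L_k$, and also in the set $\{z\in C:\Phi_0(z)\le b_0\}$, which is compact because $S$ is. So $G_k$ has a minimizer $u_k$.

Since $u_k\in C$ and $\Phi_0(u_k)<b_0\to v$, we have $\Phi_0(u_k)\to v$ and $\operatorname{dist}(u_k,S)\to0$. Since $u_k\in L_k$, we have $\liminf\langle e,u_k-y\rangle\ge2\delta$. Thus $u_k-c_{r_k}\not\to0$.

*The weights.* Put $\lambda_j=1/(b_j-\Phi_j(u_k))>0$ for $j\in K$. Let $z\in\operatorname{dom}\Phi_0$ be strictly feasible. For small $t>0$, convexity gives
$$G_k(u_k)\le(1-t)P_{r_k}(u_k)+tP_{r_k}(z)-\sum_{j\in K}\log\big(b_j-(1-t)\Phi_j(u_k)-t\Phi_j(z)\big),$$
with equality at $t=0$. Differentiating at $t=0$ yields
$$P_{r_k}(z)-P_{r_k}(u_k)+\sum_{j\in K}\lambda_j\big(\Phi_j(z)-\Phi_j(u_k)\big)\ge0.\tag{7}$$
Define
$$w_{i,k}=\frac1{\lambda_0}\quad(i\notin I_0),\qquad w_{j,k}=\frac{\lambda_jr_k}{\lambda_0f(s_j(u_k)/r_k)}\quad(j\in I_0).$$
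For $j\in I_0$, the subgradient inequality for $\theta$ gives
$$w_{j,k}\big[\theta(\Phi_j(z)/r_k)-\theta(\Phi_j(u_k)/r_k)\big]\ge\frac{\lambda_j}{\lambda_0}\big(\Phi_j(z)-\Phi_j(u_k)\big).$$
Together with (7), this shows that $u_k$ minimizes $\Phi_0+\sum_iw_{i,k}\theta(\Phi_i/r_k)$. So $(r_k,u_k)$ is a weighted minimizing sequence, and ii fails. **Q.E.D.**

### 5.3. Non convergence results

We finally show that the conditions on $\theta$ in Theorems 5.1 and 5.2 cannot be weakened.

**Theorem 5.5.** *Fix $\theta$ and $\alpha$ satisfying $(H_1)$, and consider programs satisfying $(H_0)$, $(H_2)$ and Slater's condition. In each row of the table, the property at the head of a column holds for all programs of the class, and for all choices of $x_r$ and $c_r$, if and only if $\theta$ satisfies the stated condition.*

| Class of programs | $x_r-c_r\to0$ | $x_r$ converges |
|---|---|---|
| all $\Phi_i$ tubular | $(U)$ | index in $]0,\infty]$ |
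| some optimal solution strictly feasible | $(U)$ and $(D)$ | index in $]0,\infty[$ |
| all programs | $(U)$ and $(V)$ | index in $]0,1[$ |

*Proof.* Sufficiency follows from Theorems 5.1 and 5.2 and Proposition 4.3. We prove necessity in three steps.

**Step 1. Convergence forces an index.** Take $N=1$ and $\Phi_0=0$, with $m$ copies of the constraint $-x\le0$ and $n$ copies of $x-1\le0$. This program belongs to all three classes.

Suppose that all its trajectories converge. They then have a common limit $x^*$, since two trajectories can be interlaced. So each $x\in\,]0,1[\,\setminus\{x^*\}$ lies strictly on one fixed side of the solution set of $(\mathrm{CP}_r)$ for small $r$. Consequently the subgradient
$$\frac{\alpha(r)}r\big[nf((1-x)/r)-mf(x/r)\big]\in\partial F_r(x)$$
eventually has constant sign. Put $s=x/r$ and $\lambda=(1-x)/x$. For all $\lambda>0$ but at most one, $f(\lambda s)/f(s)-m/n$ eventually has constant sign.

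Letting $m/n$ range over the positive rationals, we see that $f(\lambda s)/f(s)$ converges for all but countably many $\lambda>1$. By Lemma 3.2, $\theta$ has an index.

It now suffices, when $(U)$, $(D)$ or $(V)$ fails, to construct a program of the relevant class with a divergent trajectory and a constant choice of $c_r$. We work in $\mathbb R^2$ with coordinates $(x,y)$, and put $y_n=4^{-n}$ for $n\ge1$.

**Step 2. If $(U)$ fails, there is such a program in all three classes.** There are $\lambda>1$ and a set $\mathcal R\subset\,]0,\infty[$ accumulating at $0$ such that $f(u/r)/f(1/r)\to1$ for $u\in[1,\lambda]$, as $r\to0$ in $\mathcal R$. Let $Q=[-1,1]\times[0,1]$ and
$$G(x,y)=x-y+y^2+\sum_{m\ge1}4^{-m}\Big(y-4^{-m-1}\big(2-(-1)^mx\big)\Big)^+.$$
This function is finite and convex. It is strictly convex on non-horizontal lines and strictly increasing on horizontal ones. So it is constant on no nontrivial segment, and is therefore tubular. Set
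$$\Phi_1=\delta G-\sigma,\qquad\Phi_2=-\delta x-\sigma,$$
where $\sigma=(1+\lambda)/2$ and $\delta>0$ is so small that both slacks lie in $[1,\lambda]$ on $Q$.

At $z_n=((-1)^{n+1},y_n)$, the terms of the series with $m<n$ vanish and those with $m\ge n$ are positive. Hence $(1+a_n,-b_n)\in\partial G(z_n)$, where
$$a_n=\sum_{m\ge n}(-1)^m4^{-2m-1},\qquad b_n=1-2y_n-\sum_{m\ge n}4^{-m}.$$
Here $(-1)^na_n>0$ and $b_n>0$. The penalty term of $F_r$ thus has at $z_n$ the subgradient
$$(p,-q)=\delta\,\frac{\alpha(r)f(1/r)}r\,\big(\omega_1(1+a_n)-\omega_2,\ -\omega_1b_n\big),\qquad\omega_i=\frac{f(s_i(z_n)/r)}{f(1/r)}.$$
As $r\to0$ in $\mathcal R$, we have $\omega_i\to1$. So $(-1)^np>0$ eventually, and $q\to0^+$ by (2). Choose $r_n\in\mathcal R$ decreasing to $0$ such that the corresponding values satisfy $(-1)^np_n>0$ and $q_{n+1}<q_n$.

Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$, slope $q_n$ on $[y_{n+1},y_n]$, and slope $q_1$ on $[y_1,1]$. It is convex and strictly increasing. Put $\Phi_0(x,y)=\psi(y)$ on $Q$, and $\Phi_0=+\infty$ elsewhere. This function is finite and constant only on horizontal segments of $Q$, and it is constant along all of them. Hence it is tubular.

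We have $q_n\in\partial\psi(y_n)$, and $-p_n$ is normal to $[-1,1]$ at $(-1)^{n+1}$. So $(-p_n,q_n)\in\partial\Phi_0(z_n)$, and $z_n$ solves $(\mathrm{CP}_{r_n})$. A trajectory through the points $z_n$ has the cluster points $(\pm1,0)$.

The optimal set is $S=[-1,1]\times\{0\}$. It is strictly feasible, and $(H_2)$ holds. On $S$ the slacks are $\sigma\mp\delta x$, so $c_r=(0,0)$ solves $(\mathrm R_r)$ for every $r$.

**Step 3. Failure of $(D)$ or $(V)$.** We use a supremum of affine functions, following the idea of [6, Theorem 5.5]. If $(D)$ fails, put $(a,\sigma)=(5/2,1)$. If $(V)$ fails, put $(a,\sigma)=(1,0)$. For each $n$ there are then arbitrarily small $r$ with
$$f(a/r)\le2y_n\,f((\sigma+y_n)/r).\tag{8}$$
In the first case this holds because $\sigma+y_n\le a/2$ and $\liminf f(2s)/f(s)=0$. In the second it follows from the failure of $(V)$ for $\lambda=1/y_n$.

Let $\Phi_1=-x$, $\Phi_2=-y-\sigma$ and $Q=[a,a+\frac14]\times[0,1]$. Let $z_n=(\xi_n,y_n)$, where $\xi_n$ alternates between $a$ and $a+\frac14$. By (2), we can choose $r_n$ decreasing to $0$ and satisfying (8), such that
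$$p_n=\frac{\alpha(r_n)}{r_n}f\Big(\frac{\xi_n}{r_n}\Big),\qquad q_n=\frac{\alpha(r_n)}{r_n}f\Big(\frac{\sigma+y_n}{r_n}\Big)$$
satisfy $q_{n+1}\le q_n/4$. By (8), $p_n\le2y_nq_n$. Define
$$\ell_n(x,y)=p_n(x-\xi_n)+q_n\big(y-\tfrac34y_n\big),\qquad\Phi_0=\max\{0,\sup_n\ell_n\}+\operatorname{dist}(\cdot,Q).$$
Then $\Phi_0$ is finite and convex. On $Q$ we have
$$q_n\big(y-\tfrac54y_n\big)\le\ell_n(x,y)\le q_n\big(y-\tfrac14y_n\big).$$
It follows that $S=[a,a+\frac14]\times\{0\}$ and $c_r=(a+\frac14,0)$. Conditions $(H_0)$, $(H_2)$ and Slater's condition hold, and $S$ is strictly feasible when $\sigma=1$.

The same bounds give $\ell_m(z_n)\le0$ for $m<n$. For $m>n$ they give $\ell_m(z_n)\le q_my_n\le q_ny_n/4=\ell_n(z_n)$. Hence $\Phi_0(z_n)=\ell_n(z_n)$, and $(p_n,q_n)\in\partial\Phi_0(z_n)$. Since $-(p_n,q_n)$ is a subgradient of the penalty term at $z_n$, the point $z_n$ solves $(\mathrm{CP}_{r_n})$. A trajectory through these points has both endpoints of $S$ as cluster points. **Q.E.D.**

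**Remark.** By Proposition 3.3, the first row says that $(H_3)$ and $(H_4)$ are necessary and sufficient for convergence on all tubular programs. Once they are dropped, no fixed center can describe all these trajectories, whereas Theorem 5.1 still describes them under $(U)$.
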